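# Scalable Optimal Margin Distribution Machine with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The scalable optimal margin distribution machine of Wang et al. (2023) splits the data into $K$ partitions of size $m$ and concatenates the local dual solutions. Their main theorem bounds the error of this concatenation, but the bound does not vanish as $m$ grows with $K\ge2$. We keep their partitions and local kernel matrices, rescale the solutions, and shift each margin by an offset computed from $S\le m$ random features. The sampling error and the feature error then multiply. After two rounds of $O(S)$ numbers per node, the expected relative objective gap is $O(\Lambda^2/(mS))$ on every data set, where $\Lambda$ measures the conditioning and $S\ge4\Lambda$. The two ingredients alone have errors of order $\Lambda/m$ and $\Lambda/S$. For stratified partitions formed without the labels, we prove a lower bound that matches up to an absolute constant, measured in bits received per node and valid for any number of rounds.

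## 1 Introduction

The *optimal margin distribution machine* (ODM) of Zhang and Zhou (2019) learns a classifier by controlling the mean and variance of the margins. Its kernel form needs an $M\times M$ matrix for $M$ instances. The *scalable ODM* (SODM) of Wang et al. (2023) therefore trains local models on stratified partitions and merges them level by level. Its convergence theorem, patterned on that of Hsieh et al. (2014) for SVM, bounds the distance between the concatenated local solutions and the global one. The authors leave as future work the case in which data cannot be gathered across devices.

Earlier approaches to such approximations fall into three groups. The first replaces the kernel by a low-rank one, using random features (Rahimi and Recht, 2007) or Nyström landmarks (Musco and Musco, 2017). The second averages local models, trained with the exact kernel (Zhang et al., 2015) or with random features (Li et al., 2019). In the latter combination, the errors of splitting and of the features are added. The third corrects the local problems with global information, as in DANE (Shamir et al., 2014), CoCoA+ (Ma et al., 2015) and the method of Lin et al. (2020). With a nonlinear kernel, an exact correction involves all cross-partition kernel values.

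We use the exact kernel inside each partition, and use random features only to estimate how that partition differs from the whole data set. This difference is already small, so the two errors multiply. The paper makes three contributions.

1. We prove a relative gap of $O(\Lambda^2/(mS))$. The bound contains neither the size of the dual solutions nor the off-diagonal kernel mass. For shift-invariant kernels, no instance leaves its node.
2. We determine the quantity bounded by Wang et al.: for large $m$ it is about $(K-1)^2$ times the gap of the zero vector. Thus their bound cannot be made to vanish without changing the approximate solution.
3. We prove that our trade-off between accuracy and bits received is minimax optimal, with no logarithmic loss.

Several tools are borrowed. The rescaled local problem with an exact linear term is the CoCoA+ subproblem, and correcting at an anchor point is the idea of SVRG (Johnson and Zhang, 2013) and DANE. Low-rank kernels were combined with exact local blocks by Snelson and Ghahramani (2007). Cross-fitting to obtain a product of errors is familiar from Chernozhukov et al. (2018). We also use leave-one-out stability (Bousquet and Elisseeff, 2002) and unbiased rounding (Alistarh et al., 2017). Orthogonal clusters serve as hard instances in the kernel query bounds of Fernandez et al. (2019).

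Section 2 fixes notation. Section 3 presents the method and the theorems, and Section 4 compares rates. Complete proofs are in Appendix A.

## 2 Preliminaries

Write $[M]=\{1,\dots,M\}$ and $t_+=\max(t,0)$. The data $\{(x_i,y_i)\}_{i\in[M]}$, with $y_i\in\{\pm1\}$, are arbitrary and fixed. The kernel $\kappa$ has feature map $\phi$ and satisfies $\kappa(x,x)\le r^2$. Put $\psi_i=y_i\phi(x_i)$ and $Q_{ij}=\langle\psi_i,\psi_j\rangle$.

### 2.1 Optimal Margin Distribution Machine

As in the proofs of Wang et al., let $\lambda>0$, $0\le\theta<1$ and $0<\upsilon\le1$. Define
$$
\sigma=\frac{\lambda}{(1-\theta)^2},\qquad c=\frac1{\sigma\upsilon},\qquad \mu=Mc\upsilon=\frac M\sigma,\qquad \Lambda=\sigma r^2 .
$$
After the slack variables are eliminated, ODM minimizes
$$
p(w)=\frac12\|w\|^2+\frac1M\sum_i\ell(\langle w,\psi_i\rangle),\qquad
\ell(t)=\frac\sigma2\big[(1-\theta-t)_+^2+\upsilon(t-1-\theta)_+^2\big].
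$$
The function $a=-\ell'$ is nonincreasing and $\sigma$-Lipschitz, so $p$ has condition number at most $1+\Lambda$. Its minimizer is $w^\star$, and $p^\star=p(w^\star)\le p(0)=\lambda/2$.

For $\alpha=[\zeta;\beta]\in\mathbb R_+^{2M}$, put $\gamma=\zeta-\beta$ and $w(\alpha)=\sum_i\gamma_i\psi_i$. The dual objective is
$$
d(\alpha)=\frac12\gamma^\top Q\gamma+\frac{Mc}2\big(\upsilon\|\zeta\|^2+\|\beta\|^2\big)+(\theta-1)\mathbf 1^\top\zeta+(\theta+1)\mathbf 1^\top\beta .
$$
By strong duality and the KKT conditions, its minimizer $\alpha^\star$ satisfies
$$
d(\alpha^\star)=-p^\star,\qquad w^\star=w(\alpha^\star),\qquad \gamma_i^\star=a(\langle w^\star,\psi_i\rangle)/M .
$$
Let $\operatorname{gap}(\alpha)=d(\alpha)-d(\alpha^\star)$. Since $\operatorname{gap}(0)=p^\star$, we call $\operatorname{gap}(\alpha)/p^\star$ the relative gap. Expanding $d$ at $\alpha^\star$, with Hessian $H$, gives
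$$
2\operatorname{gap}(\alpha)\ \ge\ (\alpha-\alpha^\star)^\top H(\alpha-\alpha^\star)\ \ge\ \mu\|\alpha-\alpha^\star\|^2+\|w(\alpha)-w^\star\|^2. \tag{1}
$$
A bound on the gap therefore controls both the dual solution and the classifier.

### 2.2 Partitions and Random Features

Let $M=Km$ with $K\ge2$. Node $k$ holds the index set $\mathcal D_k$ of size $m$, and $P(i)$ is the node holding $i$. A *stratified partition* starts from fixed strata whose sizes are multiples of $K$. Each stratum is divided equally among the nodes, uniformly at random and independently of the others. This covers the SODM strategy and, with a single stratum, uniform splitting. Merging fixed groups of equally many nodes preserves the property, so it holds at every level of SODM.

The local dual $d_k$ is $d$ with $Q$ restricted to $\mathcal D_k$ and $M$ replaced by $m$. Let $\tilde\alpha$ concatenate the minimizers of $d_1,\dots,d_K$. Theorem 1 of Wang et al. states
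$$
\operatorname{gap}(\tilde\alpha)\le U^2\Big(\sum_{P(i)\ne P(j)}|Q_{ij}|+M(M-m)c\Big),\qquad U=\max(\|\alpha^\star\|_\infty,\|\tilde\alpha\|_\infty), \tag{2}
$$
together with a distance bound deduced by strong convexity.

A *sketch* is a random linear map $\Omega$ from the span of the $\psi_i$ to $\mathbb R^S$ such that, for all $i$ and $w$,
$$
\mathbb E\|\Omega w\|^2=\|w\|^2,\qquad
\mathbb E\big(\langle\Omega\psi_i,\Omega w\rangle-\langle\psi_i,w\rangle\big)^2\le\frac{2r^2}S\|w\|^2. \tag{3}
$$
For a continuous shift-invariant kernel with $\kappa(x,x)=r^2$, the random Fourier features $\Omega\phi(x)=r\sqrt{2/S}\,[\cos(\omega_j^\top x+b_j)]_{j\in[S]}$ form a sketch. Indeed, $\langle\Omega\psi_i,\Omega w\rangle$ averages $S$ independent products $XY$ with $\mathbb EXY=\langle\psi_i,w\rangle$, $X^2\le2r^2$ and $\mathbb EY^2=\|w\|^2$.

For any kernel, a matrix with independent $N(0,1/S)$ entries in an orthonormal basis of the span is also a sketch, because centered jointly Gaussian variables satisfy $\operatorname{Var}(XY)\le2\,\mathbb EX^2\,\mathbb EY^2$. Statements about computing cost refer to Fourier features.

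## 3 Proposed Method

The method first forms a rough estimate $\gamma^0$ of $\gamma^\star$, called the *anchor*. It then sketches the difference between the local and global classifiers at the anchor. For $T\subseteq[M]$, let $w_T$ minimize
$$
p_T(w)=\frac12\|w\|^2+\frac2m\sum_{i\in T}\ell(\langle w,\psi_i\rangle).
$$

**Algorithm 1 (SODM with offsets).** The nodes share two independent sketches $\Omega,\Omega'$ and $m$ independent fair coins in $\{0,1\}$, all independent of the partition.

1. Each node lists its instances stratum by stratum, in random order within each stratum. Its $j$-th instance takes the $j$-th coin as its *color*.
2. Let $T_\chi$ be the instances of color $\chi$ on node 1. Node 1 broadcasts $u_\chi=\Omega w_{T_\chi}$ for $\chi=0,1$.
3. For each instance $i$ of color $\chi$, its node sets $\gamma_i^0=a(\langle\Omega\psi_i,u_{1-\chi}\rangle)/M$.
4. Node $k$ sends $h_k=K\sum_{i\in\mathcal D_k}\gamma_i^0\,\Omega'\psi_i$ to the center and receives $\bar h-h_k$, where $\bar h=\frac1K\sum_kh_k$.
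5. Node $k$ sets $v_i=\langle\Omega'\psi_i,\bar h-h_k\rangle$ and minimizes $d_k+\sum_{i\in\mathcal D_k}v_i(\zeta_i-\beta_i)$.
6. The output $\hat\alpha$ is the concatenation of the local minimizers, divided by $K$.

Step 5 has the same Hessian and constraints as the local problem of SODM, so the same coordinate descent applies. Each node evaluates $O(mS)$ features in addition to its $O(m^2)$ kernel values. Node 1 also solves two ODMs of total size $m$.

### 3.1 Convergence

**Theorem 1.** *For every data set and every stratified partition, the following hold.*

*(a) If $4\Lambda\le S\le m$, Algorithm 1 satisfies*
$$
\mathbb E\operatorname{gap}(\hat\alpha)\le\frac{50\Lambda^2}{mS}\,p^\star,\qquad
\mathbb E\big[\mu\|\hat\alpha-\alpha^\star\|^2+\|w(\hat\alpha)-w^\star\|^2\big]\le\frac{100\Lambda^2}{mS}\,p^\star .
$$

*(b) Replace steps 1–3 by taking $\gamma^0$ from the dual solution of the linear ODM on $\{\Omega\psi_i\}_{i\in[M]}$. Then, for all $m$ and all $S\ge2\Lambda$,*
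$$
\mathbb E\operatorname{gap}(\hat\alpha)\le\frac{5\Lambda^2}{mS}\,p^\star .
$$

*(c) Without offsets, $\mathbb E\operatorname{gap}(\tilde\alpha/K)\le\frac{\Lambda}{2m}p^\star$.*

*Outline; see Appendix A.2.* A deterministic inequality splits the gap into two terms. One is the sampling error of the vector $\gamma^\star-\gamma^0$. The other is the sketching error made on the sampling error of $\gamma^0$. Each has a factor $\Lambda/m$ from sampling and a factor $\Lambda/S$ from the anchor or the sketch. The colors make the anchor of an instance independent of the node on which it lands.

Part (b) removes the restriction $S\le m$ at the price of solving an $S$-dimensional linear ODM on all the data, which may take more rounds.

### 3.2 Role of the Rescaling and the Offsets

The next result explains why we change the approximate solution in (2).

**Theorem 2.** *(a) For every data set and every partition into equal parts,*
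$$
\Big|\sqrt{\operatorname{gap}(\tilde\alpha)}-(K-1)\sqrt{p^\star}\Big|\le K\sqrt{\operatorname{gap}(\tilde\alpha/K)} .
$$
*(b) If $M$ is even and $m\ge\Lambda$, there is a data set on which every partition into equal parts and every scalar $t\ge0$ give $\operatorname{gap}(t\tilde\alpha)\ge\frac{\Lambda^2}{96m^2}p^\star$.*

*Outline; see Appendix A.3.* Part (a) follows by expanding $d$ along rays. Part (b) uses a diagonal kernel matrix whose two halves require different scalars.

By Theorems 1(c) and 2(a), for stratified partitions the left side of (2), divided by $(K-1)^2p^\star$, tends to one in probability as $m/\Lambda\to\infty$. For $K\ge3$, the unscaled concatenation thus eventually has a larger gap than the zero vector. By part (b), no partition strategy and no common scaling can match Theorem 1(b) without offsets once $S>480m$.

### 3.3 Optimality

In a *$B$-bit method*, each node $k$ outputs nonnegative dual variables for its own instances. Its output may depend on its own labels, all unlabeled inputs, the partition, shared randomness independent of the labels, and a binary string $Z_k$ of expected length at most $B$. The string represents everything the node receives and may depend arbitrarily on all the data. Computation, the number of rounds and messages to the center are unrestricted.

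**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$, $\Lambda\ge1$, $B\ge0$ and $m\ge2^{14}(\Lambda+B)$, and put*
$$
\varepsilon=\frac{\lambda\Lambda^2}{m(\Lambda+B)} .
$$
*(a) Some $B$-bit method has expected gap at most $C_0\varepsilon$ for every data set and every stratified partition.*

*(b) For the linear kernel in dimension $O(\Lambda+B)$, and for the Gaussian kernel on the real line, there are inputs with the following property. For any strata chosen without the labels and any $B$-bit method, some labeling forces the output $\alpha$ to satisfy*
$$
\mathbb E\operatorname{gap}(\alpha)\ge\frac\mu2\,\mathbb E\|\alpha-\alpha^\star\|^2\ge c_0\varepsilon .
$$

*Outline; see Appendix A.4.* For (a), the messages received in Algorithm 1 can be rounded to a constant number of bits per coordinate. For (b), the optimal dual variables encode the label sums of $\Theta(\Lambda+B)$ clusters. Each node misses a constant fraction of the independent labels in most clusters, and $B$ bits cannot replace them.

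The SODM strata depend only on the inputs, so the lower bound applies to them. Taking $B=0$ shows that Theorem 1(c) is also tight.

## 4 Comparison with Other Approximations

This paper reports no experiments. The table compares worst-case guarantees for $\mu\|\alpha-\alpha^\star\|^2/p^\star$ when $4\Lambda\le S\le m$. The two low-rank rows are our translations of known kernel approximation bounds through inequality (5) below. For Nyström we use the spectral error $\tilde O(Mr^2/S)$ given by Musco and Musco (2017).

| Approximation | Error |
|---|---|
| SODM concatenation | does not vanish |
| Rescaled concatenation (averaging, or one CoCoA+ round from zero) | $O(\Lambda/m)$ |
| $S$ random features | $O(\Lambda/S)$ |
| $S$ Nyström landmarks shared by all nodes | $\tilde O(\Lambda^2/S^2)$ |
| Algorithm 1 | $O(\Lambda^2/(mS))$ |

Our bound improves on the preceding three by factors of order $S/\Lambda$, $m/\Lambda$ and $m/S$, respectively. For $S\gg m$ the Nyström bound is smaller, and we claim no optimality in that range.

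## 5 Conclusion

A rescaling and a sketched offset turn the convergence bound of SODM into a rate that is optimal for its communication budget. The local quadratic programs keep their size and Hessian. The lower bound concerns recovery of the dual solution. It remains open whether the same trade-off holds for nonsmooth losses such as the hinge loss.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.
- M. Fernandez, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.
- C.-J. Hsieh, S. Si and I. Dhillon. A divide-and-conquer solver for kernel support vector machines. *ICML*, 2014.
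- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- J. Li, Y. Liu and W. Wang. Towards sharp analysis for distributed learning with random features. arXiv:1906.03155, 2019.
- S.-B. Lin, D. Wang and D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 2020.
- C. Ma, V. Smith, M. Jaggi, M. Jordan, P. Richtárik and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. *ICML*, 2015.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- E. Snelson and Z. Ghahramani. Local and global sparse Gaussian process approximations. *AISTATS*, 2007.
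- Y. Wang, N. Cao, T. Zhang, X. Shi and H. Jin. Scalable optimal margin distribution machine. *IJCAI*, 4362–4370, 2023.
- T. Zhang and Z.-H. Zhou. Optimal margin distribution machine. *IEEE TKDE*, 2019.
- Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

## A Theoretical Proof

### A.1 Preliminaries

Put $\rho=\Lambda/m$ and $s=\Lambda/S$, and note that $Kr^2=\rho\mu$.

At a minimizer of any dual problem considered here, $\zeta_i\beta_i=0$. Otherwise lowering both variables equally would decrease the objective. We may therefore work with
$$
D(\gamma)=d([\gamma_+;(-\gamma)_+])=\tfrac12\gamma^\top Q\gamma+\tfrac{Mc}2\big(\upsilon\|\gamma_+\|^2+\|(-\gamma)_+\|^2\big)+\theta\|\gamma\|_1-\mathbf 1^\top\gamma,
$$
which is $\mu$-strongly convex. Taking $\alpha=0$ in (1) gives
$$
\mu\|\gamma^\star\|^2+\|w^\star\|^2\le2p^\star. \tag{4}
$$
Suppose $Q$ is replaced by a positive semidefinite matrix $F$, with resulting minimizer $\gamma^F$. The new objective has the subgradient $(F-Q)\gamma^\star$ at $\gamma^\star$, so strong convexity gives
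$$
\mu\|\gamma^F-\gamma^\star\|\le\|(F-Q)\gamma^\star\|. \tag{5}
$$
For $z\in\mathbb R^M$, define its sampling error on node $k$ by
$$
g_k(z)=K\sum_{i\in\mathcal D_k}z_i\psi_i-\sum_{i\in[M]}z_i\psi_i .
$$

**Lemma 1.** *Fix any partition into equal parts and any $v,\gamma^0\in\mathbb R^M$. Let $\hat\alpha$ be obtained from steps 5–6 with offsets $v$, and put $\delta=\gamma^\star-\gamma^0$. Then*
$$
\operatorname{gap}(\hat\alpha)\le\frac1{4K}\sum_k\|g_k(\delta)\|^2+\frac1{2\mu}\sum_i\big(v_i+\langle\psi_i,g_{P(i)}(\gamma^0)\rangle\big)^2 .
$$

*Proof.* Let $\tilde Q$ be the block diagonal part of $Q$, and let $R=K\tilde Q-Q$. Then $(Rz)_i=\langle\psi_i,g_{P(i)}(z)\rangle$. Since $\sum_kg_k(z)=0$,
$$
z^\top Rz=\frac1K\sum_k\|g_k(z)\|^2\ge0 .
$$
Substitute $K\alpha$ into the sum of the local objectives and divide by $K$. This shows that $\hat\gamma$ minimizes $D(\gamma)+\frac12\gamma^\top R\gamma+v^\top\gamma$, so $-(R\hat\gamma+v)\in\partial D(\hat\gamma)$. With $e=\hat\gamma-\gamma^\star$, strong convexity yields
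$$
\begin{aligned}
\operatorname{gap}(\hat\alpha)&\le-(R\hat\gamma+v)^\top e-\tfrac\mu2\|e\|^2\\
&=\big[-e^\top Re-\delta^\top Re\big]+\big[-(R\gamma^0+v)^\top e-\tfrac\mu2\|e\|^2\big]\\
&\le\tfrac14\delta^\top R\delta+\tfrac1{2\mu}\|R\gamma^0+v\|^2 .\qquad\square
\end{aligned}
$$

The lists in step 1 arrange the data in a $K\times m$ array whose rows are the nodes. Each stratum fills its own subarray by a uniformly random bijection. Condition on the *set* of instances in each column. The assignments of the columns to the nodes are then independent uniform bijections. We keep this conditioning through Appendix A.2, where every bound holds for every choice of columns.

**Lemma 2.** *For fixed $z$ and each $k$, $\mathbb E\|g_k(z)\|^2\le\rho\mu\|z\|^2$. This remains true given the assignments of columns on which $z$ vanishes.*

*Proof.* Node $k$ receives an independent uniform element $I_j$ from each column $j$. The vector $g_k(z)$ is the sum of the vectors $Kz_{I_j}\psi_{I_j}$, each centered at its mean. Its second moment is therefore at most
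$$
\sum_j\mathbb E\|Kz_{I_j}\psi_{I_j}\|^2\le Kr^2\|z\|^2 .
$$
Columns on which $z$ vanishes contribute nothing. $\square$

### A.2 Proof of Theorem 1

**Part (c).** Apply Lemma 1 with $v=\gamma^0=0$. Lemma 2 and (4) bound the expected gap by $\frac14\rho\mu\|\gamma^\star\|^2\le\rho p^\star/2$.

For the other parts, $v_i=-\langle\Omega'\psi_i,\Omega'g_{P(i)}(\gamma^0)\rangle$, and $\Omega'$ is independent of the partition and the anchor. Lemma 1, (3) and $mr^2/\mu=\Lambda/K$ give
$$
\mathbb E\operatorname{gap}(\hat\alpha)\le\frac1K\sum_k\Big(\frac14\,\mathbb E\|g_k(\delta)\|^2+s\,\mathbb E\|g_k(\gamma^0)\|^2\Big). \tag{6}
$$

**Part (b).** Let $F_{ij}=\langle\Omega\psi_i,\Omega\psi_j\rangle$. The $i$-th entry of $(F-Q)\gamma^\star$ is $\langle\Omega\psi_i,\Omega w^\star\rangle-\langle\psi_i,w^\star\rangle$. By (3), (4) and (5),
$$
\mu\,\mathbb E\|\delta\|^2\le2s\|w^\star\|^2\le4sp^\star .
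$$
Since $s\le1/2$, we also have
$$
\mu\,\mathbb E\|\gamma^0\|^2\le2\mu\|\gamma^\star\|^2+4s\|w^\star\|^2\le4p^\star .
$$
This anchor is independent of the partition. Lemma 2 therefore bounds (6) by $\rho sp^\star+4\rho sp^\star$.

**Part (a).** Here $\rho\le s\le1/4$. Write $a_i(w)=a(\langle w,\psi_i\rangle)$ and $a_i^\star=a_i(w^\star)$. By (4),
$$
A^2:=\frac1M\sum_i(a_i^\star)^2=\sigma\mu\|\gamma^\star\|^2\le2\sigma p^\star .
$$
Let $T$ be either $T_0$ or $T_1$. Independently for each column, $T$ misses the column with probability $1/2$ and picks any given element of it with probability $1/(2K)$.

*Step 1: error on $T$.* The gradient $\nabla p_T(w^\star)=w^\star-\frac2m\sum_{i\in T}a_i^\star\psi_i$ has mean zero. By independence of the columns,
$$
\mathbb E\|\nabla p_T(w^\star)\|^2\le\frac4{m^2}\cdot\frac{r^2}{2K}\sum_i(a_i^\star)^2=\frac{2r^2A^2}m .
$$
Put $e=w_T-w^\star$. Since $\nabla p_T(w_T)=0$ and $a$ is nonincreasing and $\sigma$-Lipschitz,
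$$
\|e\|^2+\frac2{m\sigma}\sum_{i\in T}(a_i(w_T)-a_i^\star)^2\le-\langle\nabla p_T(w^\star),e\rangle\le\|e\|^2+\frac14\|\nabla p_T(w^\star)\|^2 .
$$
Hence
$$
\frac2m\,\mathbb E\sum_{i\in T}(a_i(w_T)-a_i^\star)^2\le\frac{\rho A^2}2. \tag{7}
$$

*Step 2: error on the other color.* For $i\in T$ we have $\nabla p_{T\setminus i}(w_T)=\frac2ma_i(w_T)\psi_i$. Strong convexity gives $\|w_{T\setminus i}-w_T\|\le\frac{2r}m|a_i(w_T)|$, and thus $|a_i(w_{T\setminus i})-a_i(w_T)|\le2\rho|a_i(w_T)|$. Consequently
$$
|a_i(w_{T\setminus i})-a_i^\star|\le(1+2\rho)|a_i(w_T)-a_i^\star|+2\rho|a_i^\star|. \tag{8}
$$
For an instance $i$ of color $\chi$, let $T(i)=T_{1-\chi}$. The instances served by $T$ are exactly those whose column $T$ misses. If a possible value $T'$ of $T$ misses the column of $i$, then $\Pr(T=T')=K\Pr(T=T'\cup\{i\})$. Summing over both colors gives
$$
\frac1M\,\mathbb E\sum_{i\in[M]}(a_i(w_{T(i)})-a_i^\star)^2=\frac2m\,\mathbb E\sum_{i\in T}(a_i(w_{T\setminus i})-a_i^\star)^2 .
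$$
Also $\frac2m\mathbb E\sum_{i\in T}(a_i^\star)^2=A^2$. By (7), (8), Minkowski's inequality and $\rho\le1/4$, the last display is at most
$$
\big((1+2\rho)\sqrt{\rho/2}+2\rho\big)^2A^2\le4.25\,\rho A^2\le9\sigma\rho p^\star. \tag{9}
$$

*Step 3: error of the anchor.* As $\ell\ge0$, we have $\mathbb E\|w_T\|^2\le2\,\mathbb Ep_T(w_T)\le2\,\mathbb Ep_T(w^\star)=2p^\star$. The sketch $\Omega$ is independent of $T_0$ and $T_1$, so (3) gives
$$
\frac1M\,\mathbb E\sum_i\big(M\gamma_i^0-a_i(w_{T(i)})\big)^2\le\frac{2\sigma^2r^2}S\,\mathbb E\big(\|w_{T_0}\|^2+\|w_{T_1}\|^2\big)\le8\sigma sp^\star. \tag{10}
$$
Since $\mu\|\delta\|^2=\frac1{\sigma M}\sum_i(a_i^\star-M\gamma_i^0)^2$, inequalities (9) and (10) imply
$$
\mu\,\mathbb E\|\delta\|^2\le(3\sqrt\rho+3\sqrt s)^2p^\star\le36sp^\star. \tag{11}
$$

*Step 4: sampling errors.* Split $\delta=\delta^{(0)}+\delta^{(1)}$ by color. Condition on the coins, on $\Omega$, and on the assignments of the columns of color $1-\chi$. Then $\delta^{(\chi)}$ is fixed and vanishes on those columns, so Lemma 2 applies to it. Therefore
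$$
\mathbb E\|g_k(\delta)\|^2\le2\sum_\chi\mathbb E\|g_k(\delta^{(\chi)})\|^2\le2\rho\mu\,\mathbb E\|\delta\|^2\le72\rho sp^\star .
$$
Lemma 2 and (4) also give $\mathbb E\|g_k(\gamma^\star)\|^2\le2\rho p^\star$. As $\gamma^0=\gamma^\star-\delta$ and $s\le1/4$,
$$
\mathbb E\|g_k(\gamma^0)\|^2\le(\sqrt2+\sqrt{18})^2\rho p^\star=32\rho p^\star. \tag{12}
$$
Thus (6) is at most $(18+32)\rho sp^\star$. The distance bound follows from (1). $\square$

### A.3 Proof of Theorem 2

**Part (a).** Let $\alpha=\tilde\alpha/K$ and $G=\operatorname{gap}(\alpha)$, and use the norm $N(z)=(\frac12z^\top Hz)^{1/2}$. The function $t\mapsto d(t\alpha^\star)$ is minimized at $t=1$, which gives $N(\alpha^\star)^2=p^\star$. By (1), $N(\alpha-\alpha^\star)\le\sqrt G$ and
$$
\sqrt{\operatorname{gap}(K\alpha)}\ge N(K\alpha-\alpha^\star)\ge(K-1)\sqrt{p^\star}-K\sqrt G .
$$
Conversely, $d(K\alpha)=Kd(\alpha)+K(K-1)N(\alpha)^2$. Hence
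$$
\operatorname{gap}(K\alpha)\le KG-(K-1)p^\star+K(K-1)\big(\sqrt{p^\star}+\sqrt G\big)^2=\big((K-1)\sqrt{p^\star}+K\sqrt G\big)^2 .
$$

**Part (b).** Use the linear kernel, with $M/2$ orthogonal inputs of norm $r$ and $M/2$ zero inputs. Then $Q$ is diagonal. For every partition, $\beta^\star=\tilde\beta=0$ and
$$
\zeta_i^\star=\frac{1-\theta}{Q_{ii}+\mu},\qquad\frac{\tilde\zeta_i}K=\frac{1-\theta}{KQ_{ii}+\mu}.
$$
So $\tilde\alpha/K$ equals $(1-\eta)\alpha^\star$ on the first half and $\alpha^\star$ on the second, where
$$
\eta=\frac{K-1}K\cdot\frac\Lambda{\Lambda+m}\ge\frac\Lambda{4m}.
$$
Coordinate $i$ contributes $(1-\theta)^2/(2(Q_{ii}+\mu))$ to $p^\star$. Since $r^2\le\mu$, each half contributes at least $p^\star/3$. For every $t\ge0$,
$$
\operatorname{gap}(t\tilde\alpha/K)\ge\frac{p^\star}3\big[(1-t(1-\eta))^2+(1-t)^2\big]\ge\frac{p^\star}3\cdot\frac{\eta^2}{1+(1-\eta)^2}\ge\frac{\Lambda^2p^\star}{96m^2}.\qquad\square
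$$

### A.4 Proof of Theorem 3

**Part (a).** If $B<60\Lambda$, use Theorem 1(c), which needs no messages. Otherwise take $S=\lfloor B/12\rfloor$, so that $4\Lambda\le S\le m$.

To send $x\in\mathbb R^S$ at resolution $\tau$, round each coordinate independently and without bias to an adjacent multiple of $\tau$. Encode $j\tau$ by a sign and a unary code, using $|j|+2$ bits. The expected length is at most
$$
2S+\sqrt{S\,\mathbb E\|x\|^2}\big/\tau .
$$
By (3), rounding adds at most $\tau^2r^2/4$ to the mean squared error of an inner product with a sketched $\psi_i$.

Send $u_0$ and $u_1$ with $\tau^2=\lambda/S$, giving the same rounded vectors to all nodes. Since $\mathbb E\|u_\chi\|^2\le2p^\star\le\lambda$, each costs at most $3S$ bits in expectation. The bound (10) becomes $8\sigma sp^\star+\sigma s\lambda/4\le9\sigma s\lambda/2$. In Step 4, condition also on the rounding of $u_{1-\chi}$. Then (11) and all bounds of Step 4 hold with $\lambda/2$ in place of $p^\star$.

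In particular, (12) gives $\mathbb E\|\bar h-h_k\|^2\le16\rho\lambda$. Send this vector with $\tau^2=\rho\lambda/S$, at an expected cost of at most $6S$ bits. The rounding adds at most $\frac M{2\mu}\cdot\frac{\tau^2r^2}4=\rho s\lambda/8$ to the bound of Lemma 1.

Each node thus receives at most $12S\le B$ bits in expectation, and the expected gap is at most $26\rho s\lambda=O(\varepsilon)$.

**Part (b).** *Construction.* Put
$$
n=16\lceil\Lambda+B\rceil,\qquad J=\lfloor2m/n\rfloor,\qquad q=\lfloor K/2\rfloor .
$$
Then $n\le32(\Lambda+B)$, $J\ge1024$, $m/n\le J\le2m/n$, $K/3\le q\le K/2$ and $nJq\le M$.

Let $e_1,\dots,e_{n+1}$ be orthonormal. Cluster $j\in[n]$ consists of $Jq$ instances at $re_j$, arranged in $J$ groups of size $q$. Each group has one common label, and these labels are independent fair signs. Any remaining instances lie at $re_{n+1}$ with label $+1$. It suffices to prove the bound on average over the labels.

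Let $Y_j$ be the sum of the $J$ group labels in cluster $j$. Put $\eta=\Lambda Jq/M$ and $\nu=\eta/(1+\eta)$. Since $\Lambda/(3n)\le\eta\le1$, we have $\nu\ge\Lambda/(6n)$.

The problem separates over clusters. For $z=\langle w,re_j\rangle$ with $|z|\le1-\theta$, the stationarity condition is $z=\eta((1-\theta)Y_j/J-z)$. Its solution $z=(1-\theta)\nu Y_j/J$ lies in that range. Hence, for $i$ in cluster $j$,
$$
\zeta_i^\star=\frac{1-\theta}\mu\Big(1-\frac{y_i\nu Y_j}J\Big).
$$
Define $\hat Y_i$ from the output $\zeta_i$ by the same formula, with $\hat Y_i$ in place of $Y_j$. Then
$$
\frac\mu2\|\alpha-\alpha^\star\|^2\ge\frac{\lambda\nu^2}{2MJ^2}\sum_kL_k,\qquad
L_k=\sum_{j\in[n]}\ \sum_{i\in\mathcal D_k\text{ in cluster }j}(\hat Y_i-Y_j)^2. \tag{13}
$$

*What a node sees.* Fix $k$, and let $X_j$ count its instances in cluster $j$. Given the columns, $X_j$ is a sum of independent Bernoulli variables with total mean $Jq/K\in[J/3,J/2]$. Call cluster $j$ *good* if $J/6\le X_j\le3J/4$. By Chebyshev's inequality, it fails to be good with probability at most $18/J\le1/8$. By Markov's inequality, at least $n/2$ clusters are good with probability at least $3/4$. On that event, select the first $n/2$ of them.

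Condition on the partition, the shared randomness and the labels on node $k$. The strata do not depend on the labels, so the unseen group labels remain independent fair signs. Each selected cluster has at least $J/4$ of them. The selected $Y_j$ are therefore independent, take values spaced by $2$, and give each value probability at most $2/\sqrt J$.

An interval of radius $\sqrt J/32$ contains at most $\sqrt J/32+1\le\sqrt J/16$ such values. It thus contains $Y_j$ with probability at most $1/8$.

*Counting messages.* Under this conditioning, each fixed string determines all the $\hat Y_i$ on node $k$. Say that the string *hits* a selected cluster $j$ if the average of the node's $\hat Y_i$ in that cluster is within $\sqrt J/32$ of $Y_j$. A fixed string hits at least $n/4$ selected clusters with probability at most
$$
2^{n/2}\,8^{-n/4}=2^{-n/4}\le2^{-4B-4}.
$$
There are fewer than $2^{4B+1}$ strings of length at most $4B$. With probability at least $7/8$, none of them hits that many clusters. Moreover, $\Pr(|Z_k|>4B)\le1/4$ unconditionally.

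With overall probability at least $1-\frac14-\frac18-\frac14=\frac38$, the received string therefore misses at least $n/4$ good clusters. Each of them has at least $J/6$ instances on the node. By convexity of the square,
$$
\mathbb EL_k\ge\frac38\cdot\frac n4\cdot\frac J6\cdot\frac J{1024}=2^{-16}nJ^2 .
$$
Substituting into (13) gives
$$
\frac\mu2\,\mathbb E\|\alpha-\alpha^\star\|^2\ge2^{-17}\frac{\lambda\nu^2n}m\ge\frac{2^{-17}}{36}\cdot\frac{\lambda\Lambda^2}{mn}\ge2^{-28}\varepsilon. \tag{14}
$$

*The Gaussian kernel.* Take a Gaussian kernel with $\kappa(x,x)=r^2$, and replace the input $re_j$ by the real number $j\Delta$. The proof of (14) does not depend on which inputs the method is shown. It therefore still bounds the distance from the output to the optimum for orthogonal clusters.

As $\Delta\to\infty$, the Gaussian kernel matrix tends to that of the orthogonal clusters. By (5), the optimal solutions converge as well, uniformly over the finitely many labelings. For a sufficiently large $\Delta$, independent of the method and the strata, the triangle inequality preserves (14) up to a factor of $2$. $\square$
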